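\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\cT{\mathcal T}
\def\cG{\mathcal G}
\def\cE{\mathcal E}
\def\eps{\varepsilon}

\title{\small\bf THE SIZE OF CODERIVATIVES OF METRIC PROJECTIONS ONTO ISOTONE PROJECTION CONES VIA GRAPH MINORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subset\R^n$ be an isotone projection cone, and let a point depending smoothly on $m$ parameters be projected onto $K$. The Mordukhovich coderivative of the resulting mapping, evaluated at a vector of $K$, is a polytope in $\R^m$. We ask how many vertices it can have. For $m=2$ the maximum is exactly $2n$, whatever the cone. For $m\ge3$ the answer depends on the graph that joins two facets of $K$ when they are not perpendicular. On a minor-closed class of graphs the number is polynomial in $n$ for every fixed $m$ if and only if the class omits some comb. It is $n^{\Theta(\log n)}$ on forests and on outerplanar graphs, and exponential on planar graphs. Infinitely many further rates occur: for every $j\ge1$ we give a minor-closed class of bounded treewidth on which the number is $n^{\Theta(m\log^j n)}$, uniformly for $3\le m\le\sqrt n$. The same rates describe the critical regions of parametric complementarity problems with Stieltjes matrices.
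\end{abstract}

\section{Introduction}

A cone is an isotone projection cone if the metric projection onto it preserves the order that it induces. Isac and N\'emeth \cite{IN} showed that the pointed generating cones of this kind in $\R^n$ are the latticial cones with no obtuse dihedral angle. The orthant, the nonnegative monotone cone and all Weyl chambers are examples.

Hien \cite{H} recently computed the Fr\'echet and Mordukhovich coderivatives of the projection $P_K$ onto such a cone, extending the formulas for the orthant in \cite{HQ}. At the origin the Fr\'echet coderivative is
\begin{equation}\label{cube}
\widehat D^*P_K(0)(y)=K\cap(y+K^\circ).
\end{equation}
For $y\in\operatorname{int}K$ this is a combinatorial $n$-cube, by a theorem of Burrull, Gui and Hu \cite[Theorem 3.1]{BGH}, who came to the same polytope from representation theory. The stability criterion for complementarity problems in \cite{H} assumes that the derivative of the data with respect to the parameter is surjective. It therefore concerns models with at least $n$ parameters, and such models see all $2^n$ vertices of the cube.

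Many models have only a few parameters, and their coderivatives are low-dimensional images of the cube. How much of its exponential size remains? We write $\sigma_m(K)$ for the largest number of vertices of a coderivative obtained with $m$ parameters. For the orthant the images are zonotopes, with $O(n^{m-1})$ vertices. One may hope that isotonicity forces a similar bound.

Several related counts are known. General parametric quadratic programs can have exponentially many pieces with a single parameter \cite{MY}; see \cite{LLY} for the hardness of computing their Lipschitz constants. For Stieltjes matrices, the classical least element theory \cite[Section 3.11]{CPS} gives a linear bound along a line. For monotone minimum cut problems, Allman, Lo and McCormick \cite{ALM} found a jump from linear size with one parameter to exponential size with two. The rate $n^{\Theta(\log n)}$ is known for parametric shortest paths \cite{Ca,Gu}, and Hrube\v s and Yehudayoff \cite{HY} study projections of polytopes in connection with monotone computation. We know of no earlier study of our question for isotone projection cones.

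We show that $\sigma_2(K)=2n$ always, while $\sigma_3(K)$ can be $2^n$. Our two main results describe what lies between these extremes, in terms of the graph of non-perpendicular facets of $K$. Theorem~\ref{hier} gives an infinite hierarchy of minor-closed classes $\cT_1\subset\cT_2\subset\cdots$, starting with the forests, such that the worst case on $\cT_j$ is $n^{\Theta(m\log^jn)}$. Theorem~\ref{comb} determines all minor-closed classes with polynomial growth. They are the classes that omit a comb, and on every other class the growth is at least $n^{c\log n}$.

The proofs use some ideas from other fields. The lower bounds fold the parameter space, as is done for neural networks in \cite{MPCB}, and the triangular systems in Proposition~\ref{expo} are input convex networks in the sense of \cite{AXK}. The upper bounds use the principle that few rounds of parallel comparisons allow few parametric outcomes \cite{Me,Mu}, together with sign domain arguments like those in \cite{vdH}. The classes $\cT_j$ are modelled on the block version of treedepth in \cite{HJ}.

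Section 2 collects the tools. Section 3 proves the estimates for coderivatives. Section 4 applies them to critical regions and to particular cones, and Section 5 states what remains open.

\section{Preliminaries}

We put $N=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. Logarithms are to base 2, and vectors are compared coordinatewise. Coderivatives and subdifferentials are those of \cite{RW}. Graph terminology follows \cite{Di}. In particular, a \emph{block} is a maximal connected subgraph without a cut vertex. For a vertex set $X$, we denote by $\partial X$ the set of vertices outside $X$ that have a neighbor in $X$. The \emph{$k$-comb} is a path on $k$ vertices with one new leaf attached to each vertex.

The \emph{graph of a matrix} $M$ joins $i\ne j$ when $M_{ij}\neq0$ or $M_{ji}\ne0$. A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. All its principal submatrices have nonnegative inverses.

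Throughout, $K=\operatorname{cone}\{b_1,\dots,b_n\}$ for a basis $b_1,\dots,b_n$ of $\R^n$, and $u_1,\dots,u_n$ are defined by $\la u_i,b_j\ra=-\delta_{ij}$. By \cite{IN}, $K$ is an isotone projection cone exactly when $G=(\la u_i,u_j\ra)$ is a Stieltjes matrix, and we always assume this. Every Stieltjes matrix arises in this way. The graph $\Gamma$ of $G$ is called the \emph{graph of $K$}.

For $q\in\R^n$, the problem
\begin{equation}\label{lcp}
\beta\ge0,\qquad \alpha:=G\beta-q\ge0,\qquad \la\alpha,\beta\ra=0
\end{equation}
has a unique solution $\beta(q)$. Its \emph{support} is $\{i:\beta_i>0\}$. The solution and its support are called \emph{strict} if $\alpha_i+\beta_i>0$ for all $i$. If $q_i=\la x,u_i\ra$, Moreau's decomposition gives
\begin{equation}\label{moreau}
P_K(x)=\sum_i\alpha_ib_i=x-\sum_i\beta_iu_i .
\end{equation}
In the notation of \cite{H}, the support is $I_x^-$, and strictness means $I_x^\bullet=\emptyset$.

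For $J\subset N$, let $\beta^J(q)$ equal $G_{JJ}^{-1}q_J$ on $J$ and $0$ elsewhere. The support is $J$ if and only if
\begin{equation}\label{cert}
\beta_i^J(q)>0\quad(i\in J),\qquad (G\beta^J(q)-q)_i\ge0\quad(i\notin J),
\end{equation}
and then $\beta(q)=\beta^J(q)$. We call these $n$ linear functions of $q$ the \emph{certificates} of $J$.

Let $X\subset N$ and fix $q$. A \emph{local solution} on $X$ is a vector $\beta$ indexed by $X\cup\partial X$, with arbitrary real values on $\partial X$, such that $\beta_X$ solves \eqref{lcp} for the data
\[
G_{XX},\qquad q_X-G_{X,\partial X}\,\beta_{\partial X}.
\]
Solutions and local solutions restrict to local solutions on smaller sets. The \emph{list} of $X$ is the family of supports of $\beta_X$ over all local solutions. It depends on $q$.

\begin{Lemma}[cf.\ \cite{CPS}]\label{max}
\textup{(i)} We have $\beta(q)\ge\beta^J(q)$ for all $J$. Hence $\beta_i=\max_J\beta_i^J$ is a convex, nondecreasing, piecewise linear function of $q$.

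\textup{(ii)} Let $\delta$ be the difference of two local solutions on $X$ for the same $q$. Call the components of $\{\delta>0\}$ and of $\{\delta<0\}$ in $\Gamma[X\cup\partial X]$ its \emph{sign domains}. Every sign domain meets $\partial X$, so there are at most $|\partial X|$ of them.
\end{Lemma}

\begin{proof}
(i) We have $G_{JJ}\beta_J\ge q_J-G_{J,N\setminus J}\beta_{N\setminus J}\ge q_J$, and $G_{JJ}^{-1}\ge0$.

(ii) Let $\delta=\beta-\beta'$, and suppose that a component $Y$ of $\{\delta>0\}$ lies in $X$. On $Y$ we have $\beta>0$, so $\alpha=0\le\alpha'$. Since $\delta\le0$ on $\partial Y$, it follows that $G_{YY}\delta_Y\le-G_{Y,\partial Y}\delta_{\partial Y}\le0$. Thus $\delta_Y\le0$, a contradiction. The other sign is symmetric.
\end{proof}

A family of sets \emph{shatters} a set $W$ if every subset of $W$ is the intersection of $W$ with a member of the family.

\begin{Lemma}[see \cite{Ma,RS}]\label{tools}
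\textup{(i)} Any $r$ affine functions on $\R^m$ have at most $(2r+1)^m$ sign vectors.

\textup{(ii)} A family of subsets of an $r$-element set that shatters no set of more than $d$ elements has at most $(r+1)^d$ members.

\textup{(iii)} A sequence on $k\ge1$ symbols, with no two equal consecutive terms and no subsequence $a,b,a,b$ with $a\ne b$, has length at most $2k-1$.

\textup{(iv)} If $\Gamma$ has treewidth at most $w$ and $W$ is a vertex set, there is a set $Z$ of at most $w+1$ vertices such that each component of $\Gamma-Z$ contains at most $|W|/2$ vertices of $W$.
\end{Lemma}

We also need a version of (i) in which some variables are eliminated.

\begin{Lemma}\label{elim}
Let $f_1,\dots,f_r$ be affine functions of $(p,t)\in\R^m\times\R^d$. Let $\Sigma(p)$ be the set of their sign vectors as $t$ ranges over $\R^d$. Then $\Sigma(p)$ takes at most $(r+1)^{Cm}$ values, where $C$ depends only on $d$.
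\end{Lemma}

\begin{proof}
By Helly's theorem, a sign vector belongs to $\Sigma(p)$ if and only if every system of at most $d+1$ of its sign conditions is solvable in $t$. There are at most $(3r+1)^{d+1}$ such systems altogether. By Fourier--Motzkin elimination, the solvability of each is decided by the signs of some affine functions of $p$, whose number is bounded in terms of $d$. Now apply Lemma~\ref{tools}(i).
\end{proof}

Let $\rho_m(G)$ be the largest number of supports of $\beta(q(p))$, $p\in\R^m$, over all affine maps $q:\R^m\to\R^n$. It equals 1 for the empty matrix. Treating one coordinate $\beta_v$ as an extra parameter gives
\begin{equation}\label{apex}
\rho_m(G)\le2\rho_{m+1}(G_{N\setminus v,\,N\setminus v}).
\end{equation}

\section{Size of the Coderivative with Few Parameters}

Let $g:\R^m\to\R^n$ be continuously differentiable, and consider the complementarity problem
\begin{equation}\label{ncp}
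x\in K,\qquad x-g(p)\in-K^\circ,\qquad\la x,x-g(p)\ra=0.
\end{equation}
Its solution mapping is $S=P_K\circ g$. For $y=\sum_i\eta_ib_i\in K$, formula \eqref{moreau} gives
\[
\psi_y(x):=\la y,P_K(x)\ra=\la y,x\ra+\sum_i\eta_i\beta_i .
\]
This function is convex and piecewise linear by Lemma~\ref{max}(i). Its convexity is a form of the duality between isotonicity and subadditivity in \cite{Ne}. Put $\bar x=g(\bar p)$ and $A=\nabla g(\bar p)$. Scalarization and the chain rule \cite[9.24 and 10.6]{RW} yield
\begin{equation}\label{chain}
D^*S(\bar p)(y)=A^T\partial\psi_y(\bar x)=A^T\widehat D^*P_K(\bar x)(y)\qquad(y\in K).
\end{equation}
No rank condition on $A$ is needed. Thus the coderivative is a linear image of the polytope computed in \cite[Theorem 3.6]{H}.

\begin{Definition}
Let $\sigma_m(K)$ be the largest number of vertices of $D^*S(\bar p)(y)$ over all $g$, $\bar p$ and $y\in K$. For a class $\cG$ of graphs, let $\sigma_m(\cG,n)$ and $\rho_m(\cG,n)$ be the maxima of $\sigma_m(K)$ and $\rho_m(G)$ over all isotone projection cones of dimension at most $n$ whose graph is in $\cG$.
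\end{Definition}

\begin{Lemma}\label{count}
We have $\sigma_m(K)\le\rho_m(G)$. Conversely, if $r$ different strict supports occur along a linear map $q:\R^m\to\R^n$, or along an affine map of at most $m-1$ variables, then $\sigma_m(K)\ge r$.
\end{Lemma}

\begin{proof}
The polytope \eqref{chain} is $\partial\omega(0)$, where $\omega(p)=\psi_y(\bar x+Ap)$. Near $0$, the function $\omega-\omega(0)$ is its support function. The vertices are therefore the gradients of the full-dimensional affine pieces of $\omega$ near $0$. On the set where the support is $J$, the function $\omega$ agrees with an affine function determined by $J$. This proves the first claim.

For the second, an affine map of at most $m-1$ variables is a restriction of a linear map of $m$ variables, so let $q$ be linear. Take $\bar x=0$ and $y=\sum_ib_i$, and define $A$ by $\la Ap,u_i\ra=q_i(p)$. The sublinear function $\omega$ is linear near each strict point. Suppose that it has the same gradient $v$ at two strict points. Then the convex set $\{\omega=\la v,\cdot\ra\}$ contains neighborhoods of both. On this set each convex summand $\beta_i(q(\cdot))$ is affine, so it vanishes near one point if and only if it vanishes near the other. Hence the two supports coincide.
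\end{proof}

With two parameters, all isotone projection cones behave like the orthant.

\begin{Proposition}\label{two}
Every isotone projection cone $K\subset\R^n$ satisfies $\sigma_2(K)=2n$.
\end{Proposition}

\begin{proof}
Along $\bar x+Ap$, each set $\{p\in\R^2:\beta_i=0\}$ is a convex polyhedron. In a small disc about $0$, its boundary lies in two rays from $0$. Removing all these rays leaves at most $2n$ sectors. On each sector the support is constant and $\omega$ is affine. Thus $\sigma_2(K)\le2n$.

Let $\mathbf 1=(1,\dots,1)$. The vectors $\mathbf 1$ and $-\mathbf 1$ have the strict supports $N$ and $\emptyset$. Call $i$ degenerate if $\alpha_i=\beta_i=0$. Since $q=G\beta-\alpha$, the vectors $q$ with $k$ degenerate indices lie in finitely many subspaces of codimension $k$. Take $q(p)=p_1\mathbf 1+p_2a$ with generic $a\in\R^n$. Then all but finitely many points of the unit circle are strict, and each exceptional point has just one degenerate index. The support changes by one index at a time, so it changes at least $n$ times on each half of the circle between $(1,0)$ and $(-1,0)$. By \eqref{cert}, each strict support occupies a single arc. Hence there are at least $2n$ strict supports, and Lemma~\ref{count} applies.
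\end{proof}

For lower bounds it is convenient to drop symmetry. A \emph{network} consists of an affine map $q$ and a block lower triangular matrix $M$ with nonpositive off-diagonal entries and Stieltjes diagonal blocks. Problem \eqref{lcp} with $M$ in place of $G$ has a unique solution, found block by block. Condition \eqref{cert} still characterizes its support.

\begin{Lemma}\label{sym}
If a network has $r$ strict supports, then so does some Stieltjes matrix with the same graph, along an affine map of the same number of variables.
\end{Lemma}

\begin{proof}
Let $l(i)$ be the number of the diagonal block containing $i$. For $\eps>0$ put
\[
G_{ij}=G_{ji}=\eps^{l(i)-l(j)}M_{ij}\quad\text{if }l(i)\ge l(j),\qquad D=\operatorname{diag}(\eps^{l(i)}).
\]
As $\eps\to0$, the matrix $G$ tends to the block diagonal part of $M$, so it is Stieltjes for small $\eps$. Moreover $D^{-1}GD\to M$. Strict inequalities in \eqref{cert} at $r$ chosen points persist when $M$ is replaced by $D^{-1}GD$. Finally, $\beta$ solves the problem with data $(D^{-1}GD,q)$ if and only if $D\beta$ solves the problem with data $(G,Dq)$.
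\end{proof}

\begin{Proposition}\label{expo}
There are isotone projection cones $K\subset\R^n$, with $G$ arbitrarily close to the identity, such that $\sigma_3(K)=2^n$. There are also cones with a planar graph such that $\sigma_3(K)\ge2^{\lfloor n/3\rfloor}$.
\end{Proposition}

\begin{proof}
Put $(s_0,t_0)=p\in\R^2$, and for $k=1,\dots,r$ let
\[
\beta_k=s_{k-1}^+,\qquad s_k=s_{k-1}+t_{k-1},\qquad t_k=t_{k-1}+2\beta_k-5^{r-k}.
\]
Each $s_{k-1}$ is an affine function of $p$ plus a nonnegative combination of $\beta_1,\dots,\beta_{k-1}$. So $\beta$ solves a network with a unit lower triangular matrix. The $k$th step is equivalent to
\[
|s_{k-1}|=5^{r-k}+t_k-s_k,\qquad t_{k-1}=s_k-s_{k-1}.
\]
If $|s_k|+|t_k|<5^{r-k}$, these equations have a solution with $s_{k-1}>0$ and another with $s_{k-1}<0$. Both satisfy $|s_{k-1}|+|t_{k-1}|<5^{r-k+1}$. Working backwards from $(s_r,t_r)=(0,0)$, we obtain all $2^r$ strict supports. Lemmas~\ref{sym} and~\ref{count} give the first claim.

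For the second, keep $s_k+R$ and $t_k+R$, for $0\le k<r$, as additional variables. Choose $R$ so that they are positive at the $2^r$ points just found. The new network has $3r$ vertices. Its graph lies in the union of the cycles $s_{k-1}s_kt_{k-1}t_k\beta_k$. It is planar, because each cycle can be drawn around the preceding one, touching it at their two common vertices. Take $r=\lfloor n/3\rfloor$ and add isolated vertices if necessary.
\end{proof}

We turn to the intermediate rates.

\begin{Definition}
Let $\cT_1$ be the class of forests. Let $\cT_{j+1}$ be the class of graphs in which every block can be turned into a member of $\cT_j$ by deleting at most two vertices.
\end{Definition}

Every block of a minor of a graph is a minor of a block of that graph. By induction, $\cT_j$ is minor-closed and contained in $\cT_{j+1}$, and its members have treewidth at most $2j-1$. It is also closed under disjoint unions and under attaching leaves.

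A \emph{gadget} is a network with two parameters, with $q$ nondecreasing in both, and with a distinguished output vertex $o$. It computes the function $p\mapsto\beta_o$. Let two gadgets compute $f=(f_1,f_2)$. A point is \emph{good} if both solutions are strict there and $\nabla f$ is invertible there. The pair is \emph{$r$-fold} if some value of $f$ is taken at $r$ good points.

Two such points have different pairs of supports, since otherwise $f$ would be given at both by the same invertible affine map. Hence the disjoint union of an $r$-fold pair has at least $r$ strict supports.

\begin{Lemma}\label{lower}
For all $j,h\ge1$ there is a $2^{h^{j+1}}$-fold pair of gadgets with graphs in $\cT_j$, each with at most $2^{(j+1)h+2}$ vertices. For $j=1$ the graphs are subgraphs of combs.
\end{Lemma}

\begin{proof}
\textbf{Step 1: chains.} A \emph{chain} of length $L$ is a composition $\Phi(z,p)$ of $L$ maps of the real variable $z$, each of one of the forms
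\[
z\mapsto az+e(p),\qquad z\mapsto z+\gamma(z-\tau)^+ .
\]
Here $a,\gamma>0$, $\tau\in\R$, and $e$ is affine and nondecreasing. A point $p$ is \emph{regular} if, starting from $z=0$, no map of the second form is evaluated at its $\tau$. Then $\Phi$ is affine near $(0,p)$, with positive slope in $z$. A \emph{simple zero} of two chains is a point $p$, regular for both, where $(\Phi_1(0,\cdot),\Phi_2(0,\cdot))$ vanishes and has an invertible Jacobian.

Put $k=2^h$ and
\[
\phi_1(s)=s+2\sum_{i=1}^k(s-2i+1)^+,\qquad
\phi_2(s)=2s-\tfrac12+2\sum_{i=1}^k(s-2i)^+ .
\]
The difference $\phi_1-\phi_2$ vanishes at $\frac12,\frac32,\dots,2k+\frac12$, with slope $\pm1$. The function $\phi_l^\eps(s)=\eps\phi_l(s/\eps)$ is convex, has positive slopes and has $k$ breakpoints. It is therefore a chain of length $k+1$.

Given two chains with $r$ simple zeros, define
\[
\Phi_l'(z,p)=\Phi_2\bigl(\phi_l^\eps(\Phi_1(z,p)),\,p\bigr),\qquad l=1,2.
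\]
For $p$ near a simple zero and small $z$ we have $\Phi_2(z,p)=\Phi_2(0,p)+\lambda z$ with $\lambda>0$. The functions $s=\Phi_1(0,p)$ and $t=\Phi_2(0,p)/\lambda$ are local affine coordinates there. For small $\eps$, $s$ and $t$,
\[
\Phi'_l(0,p)=\lambda(\phi_l^\eps(s)+t).
\]
Thus each simple zero produces $2k+1$ simple zeros of the new pair, at distance $O(\eps)$ from it.

Start from $\Phi_l=z+p_l$ and repeat this $h$ times. The length changes by $L\mapsto2L+k+1$. We obtain two chains of length at most $2^h(k+2)\le2^{2h+1}$ with at least $(2k+1)^h\ge2^{h^2}$ simple zeros.

\medskip\noindent\textbf{Step 2: combs.} Let $z_0=0,z_1,\dots,z_L$ be the successive values in one of these chains. Introduce variables $\zeta_i=z_i+R$, with $R$ so large that they are positive at the simple zeros found above. Here $\zeta_0=R$ is a constant. For a map of the first form, let the entry of $\alpha$ complementary to $\zeta_i$ be
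\[
\zeta_i-a\zeta_{i-1}-e(p)-(1-a)R .
\]
For a map of the second form, put $\theta=\gamma/(1+\gamma)$ and add a variable $\xi_i$. Let the entries complementary to $\zeta_i$ and $\xi_i$ be
\[
\zeta_i-\zeta_{i-1}-\theta\xi_i\qquad\text{and}\qquad\theta(\xi_i-\zeta_i+R+\tau).
\]
When $\zeta_i>0$, complementarity says that $\xi_i=(z_i-\tau)^+$ and $z_i=z_{i-1}+\theta\xi_i$. This is equivalent to $z_i=z_{i-1}+\gamma(z_{i-1}-\tau)^+$. The diagonal block $\left(\begin{smallmatrix}1&-\theta\\-\theta&\theta\end{smallmatrix}\right)$ is Stieltjes because $0<\theta<1$.

We obtain a gadget with output $\zeta_L$ on a subgraph of the $L$-comb. The simple zeros are good points of the resulting pair and have a common value. This proves the case $j=1$.

\medskip\noindent\textbf{Step 3: composition.} Let $f$ be $r$-fold with value $z$, and let $f'$ be $r'$-fold. Every point near $z$ also has $r$ good preimages under $f$. For large $\lambda$, the preimages under $s\mapsto\lambda(s-z)$ of the $r'$ good points of $f'$ are near $z$. Therefore
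\[
p\mapsto f'\bigl(\lambda(f(p)-z)\bigr)
\]
takes one value at $rr'$ points, at which all solutions involved are strict and the Jacobian is invertible.

To compute its $l$th coordinate, take fresh copies of the two gadgets of $f$, with outputs $o_1,o_2$, followed by the gadget of $f'_l$. In the last gadget, substitute $\lambda((\beta_{o_1},\beta_{o_2})-z)$ for the parameter. Its map $q$ is nondecreasing, so the new matrix entries are nonpositive. We have built an $rr'$-fold pair.

Each block of a new graph lies in one of the first two copies, or in the graph of $f'_l$ together with $o_1$ and $o_2$. So the new graphs belong to $\cT_{j+1}$ if those of $f$ belong to $\cT_{j+1}$ and those of $f'$ belong to $\cT_j$.

Let $f'$ be the pair already constructed for $\cT_j$, with at most $\nu$ vertices per gadget. Start from $f=f'$ and compose $h-1$ times. The result is $(2^{h^{j+1}})^h$-fold and has at most $(2^h-1)\nu$ vertices per gadget. This completes the induction.
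\end{proof}

For the matching upper bound, we first reduce the count to the case where $q$ is fixed and only boundary values vary. The reduction costs one logarithm in the exponent.

\begin{Lemma}\label{rounds}
Let $\Gamma$ have $n\ge2$ vertices and treewidth at most $w$, and let $\Lambda\ge n$. Suppose that, for every $q$, the list of every connected set $X$ with $|\partial X|\le4(w+1)$ has at most $\Lambda$ members. Then
\[
\log\rho_m(G)\le C\,m\log n\,\log\Lambda,
\]
where $C$ depends only on $w$.
\end{Lemma}

\begin{proof}
We decompose $\Gamma$ into connected \emph{pieces} $X$ with $|\partial X|\le4(w+1)$. The pieces of level $0$ are the components of $\Gamma$. Given a piece $X$, apply Lemma~\ref{tools}(iv) to $W=X$ and to $W=\partial X$, obtaining $Z_1$ and $Z_2$. Put $Z_X=(Z_1\cup Z_2)\cap X$. The components $Y$ of $X\setminus Z_X$ are the \emph{children} of $X$ and belong to the next level.

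They satisfy $|Y|\le|X|/2$. A vertex of $\partial Y$ outside $Z_1\cup Z_2$ belongs to $\partial X$ and to the component of $\Gamma-Z_2$ containing $Y$. Hence $|\partial Y|\le2(w+1)+|\partial X|/2\le4(w+1)$. There are at most $1+\log n$ levels, and the pieces of one level are disjoint.

Fix an affine map $q$. Let $\Pi\subset\R^m$ be a set on which the lists of all pieces of level $l+1$ are constant. We claim that $\Pi$ splits into $\Lambda^{O(m)}$ sets on which the lists of all pieces of level $l$ are constant. Implied constants depend only on $w$.

For a piece $X$ of level $l$, let $t$ stand for the values on $\partial X\cup Z_X$. After padding, we use the same variable $t\in\R^d$, $d=6(w+1)$, for every $X$. Collect the coordinates of $t$ on $Z_X$ and the certificates of all members of the lists of the children of $X$. These are at most $|X|\Lambda$ affine functions of $(p,t)$. For $p\in\Pi$, their signs at a local solution on $X$ determine its support, by a rule independent of $p$.

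Apply Lemma~\ref{elim} to these functions, for all $X$ together. This splits $\Pi$ into $\Lambda^{O(m)}$ parts on which the set of attainable sign vectors is constant. That set has at most $(2n\Lambda+1)^d$ elements. On each part, the list of each $X$ is therefore contained in a fixed family of $\Lambda^{O(1)}$ candidates.

On each part, apply Lemma~\ref{elim} once more, now to the certificates of all candidates, viewed as affine functions of $p$ and the values on $\partial X$. This gives $\Lambda^{O(m)}$ smaller parts. On each of them the same candidates occur for every $p$, which proves the claim.

Start below the last level with $\Pi=\R^m$ and work up to level $0$. We obtain $\Lambda^{O(m\log n)}$ sets. The list of a component of $\Gamma$ has a single member, so the support is constant on each of these sets.
\end{proof}

\begin{Lemma}\label{lists}
Fix $q$, and let $X$ be connected with $|\partial X|\le k$.

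\textup{(i)} If $\Gamma$ is outerplanar, the list of $X$ has at most $(n+1)^{2k}$ members.

\textup{(ii)} If $\Gamma\in\cT_{j+1}$, it has at most $(4n\rho_{k+2}(\cT_j,n)+1)^{C}$ members, where $C$ depends only on $k$.
\end{Lemma}

\begin{proof}
(i) Place the vertices on a circle so that the edges are noncrossing chords. Suppose that the list shatters $v_1,\dots,v_r$, numbered along the circle. Take two local solutions whose supports select the odd and the even positions, respectively. Their difference alternates in sign on $v_1,\dots,v_r$. Label each $v_i$ by its sign domain. Lemma~\ref{max}(ii) allows at most $k$ labels. Disjoint connected subgraphs cannot interleave on the circle, so $r\le2k$ by Lemma~\ref{tools}(iii). Now use Lemma~\ref{tools}(ii).

\medskip
(ii) If $|\partial X|\le1$, the supports are nested by Lemma~\ref{max}(i), and there are at most $n+1$ of them. Assume that $|\partial X|\ge2$. Put $H=\Gamma[X\cup\partial X]$ and $R=4\rho_{k+2}(\cT_j,n)$.

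For a block $B$ of $H$, let $\pi_B(v)$ be the vertex of $B$ nearest to $v$. Every path from $v$ to $B$ enters $B$ there. Call the elements of $\pi_B(\partial X)$ the \emph{gates} of $B$. Call $B$ \emph{central} if it has at least two gates. Equivalently, $B$ contains an edge of a path between two vertices of $\partial X$.

\medskip\noindent\textbf{Step 1: one block.} We show that, for $v$ in a central block $B$, the value $\beta_v$ of a local solution is the maximum of at most $R$ nondecreasing affine functions of the values at the gates of $B$. This is trivial if $v$ is a gate.

Let $B^\circ$ be the set of the other vertices of $B$. For $v\in B^\circ$, the set $Y=\pi_B^{-1}(v)\setminus\{v\}$ lies in $X$, and $\partial Y\subset\{v\}$. So $\beta_Y$ is a function of $t=\beta_v$. It enters the remaining conditions only through
\[
\ell(t)=-G_{vY}\beta_Y(t).
\]
By Lemma~\ref{max}(i), $\ell$ is nonnegative, nondecreasing, convex and piecewise affine on $\R$. It has at most $|Y|$ breakpoints, since the support $J$ of $\beta_Y(t)$ grows with $t$. Its slopes satisfy $G_{vJ}G_{JJ}^{-1}G_{Jv}\le G_{vY}G_{YY}^{-1}G_{Yv}$. Consequently
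\[
\ell(t)=\ell_0+\sum_i\gamma_i(t-\tau_i)^+,\qquad\gamma_i>0,\qquad\sum_i\gamma_i\le G_{vY}G_{YY}^{-1}G_{Yv},
\]
with at most $|Y|$ terms.

In the problem on $\pi_B^{-1}(B^\circ)$, replace each such $Y$ by leaves $i$ attached to $v$, with
\[
G'_{ii}=\gamma_i,\qquad G'_{vi}=G'_{iv}=-\gamma_i,\qquad q'_i=-\gamma_i\tau_i,\qquad q'_v=q_v+\ell_0 .
\]
The new Schur complement on $B^\circ$ exceeds the old one by a nonnegative diagonal matrix, so $G'$ is Stieltjes. The leaves take the values $(\beta_v-\tau_i)^+$, so the solution on $B^\circ$ is unchanged.

The graph of $G'$ has at most $n$ vertices and belongs to $\cT_j$ after the deletion of at most two. By \eqref{apex}, at most $R$ supports occur for $G'$ as the gate values vary. By Lemma~\ref{max}(i), $\beta_v$ is the maximum of the corresponding functions $\beta_v^J$. These are affine and nondecreasing in the gate values, as required.

\medskip\noindent\textbf{Step 2: tests.} The union of the central blocks is connected and contains $\partial X$. Each component of its complement in $H$ has exactly one neighbor in it. Hence, for every $u\in X$, the value $\beta_u$ is a continuous nondecreasing function of $\beta_v$ for some vertex $v$ of a central block. The condition $\beta_u>0$ is thus constant, or has the form $\beta_v>\tau$.

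By Step 1, the support is determined by the outcomes of at most $nR$ \emph{tests}. Each test belongs to one central block and asks whether a nondecreasing affine function of its gate values is positive. Consider the family of sets of tests passed by local solutions. By Lemma~\ref{tools}(ii), it suffices to bound the size of a shattered set $W$ of tests in terms of $k$.

\medskip\noindent\textbf{Step 3: shattered sets.} If $r$ tests of $W$ belong to one block, then $2^r\le(2r+1)^k$ by Lemma~\ref{tools}(i). This bounds $r$. It remains to bound the number of blocks represented in $W$.

Three given vertices have three different nearest vertices in at most one block. So at most $k^3$ blocks have three or more gates.

For each pair of vertices of $\partial X$, fix a path between them. Every block with exactly two gates is traversed from one gate to the other by one of these paths. Along one path, let $v_0,\dots,v_s$ be the vertices where it enters and leaves its successive blocks. Each inner $v_i$ separates the earlier ones from the later ones in $H$.

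Suppose that $k+1$ two-gate blocks on this path are represented in $W$, and select one test from each. Take two local solutions that pass exactly the odd and exactly the even selected tests, respectively. The tests are monotone. Hence the difference of the solutions is positive at a gate of the first block, negative at a gate of the second, and so on. We obtain a subsequence of $v_0,\dots,v_s$ of length $k+1$ with alternating signs. By the separation property, its terms lie in different sign domains. This contradicts Lemma~\ref{max}(ii). Altogether, at most $2k^3$ blocks are represented in $W$.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{hier}
For every $j\ge1$ there are constants $c_j,C_j>0$ such that, for all sufficiently large $n$ and all $3\le m\le\sqrt n$,
\[
n^{\,c_jm\log^jn}\le\sigma_m(\cT_j,n)\le\rho_m(\cT_j,n)\le n^{\,C_jm\log^jn}.
\]
The upper bounds hold for all $n\ge2$ and $m\ge1$. The estimates for $j=1$ also hold for the class of outerplanar graphs.
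\end{Theorem}

\begin{proof}
Outerplanar graphs have treewidth at most 2 and include the forests. Lemmas~\ref{lists}(i) and~\ref{rounds} give $\log\rho_m=O(m\log^2n)$ for them. Assume the upper bound for $\cT_j$. Graphs in $\cT_{j+1}$ have treewidth at most $2j+1$. By Lemma~\ref{lists}(ii) with $k=8(j+1)$, they satisfy the hypothesis of Lemma~\ref{rounds} with $\log\Lambda=O(\log^{j+1}n)$. This gives the upper bound for $\cT_{j+1}$. The middle inequality is Lemma~\ref{count}.

For the lower bound, take $h=\lfloor(\frac12\log n-3)/(j+1)\rfloor$. The disjoint union of the pair in Lemma~\ref{lower} has at most $\sqrt n$ vertices and at least $2^{h^{j+1}}$ strict supports. Take $\lfloor(m-1)/2\rfloor\ge m/4$ disjoint copies, each with its own two parameters. The numbers of strict supports multiply. Lemmas~\ref{sym} and~\ref{count} give $\log\sigma_m(\cT_j,n)\ge mh^{j+1}/4$.
\end{proof}

The lower bound for $j=1$ used only subgraphs of combs. We now show that combs are the only obstruction to polynomial growth.

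Let $\cE_0$ be the class of disjoint unions of paths, including the empty graph. Let $\cE_{d+1}$ be the class of graphs in which each component becomes a member of $\cE_d$ after the deletion of one vertex. This is an elimination distance in the sense of \cite{BD}. By induction, the classes $\cE_d$ increase with $d$ and are closed under subgraphs and disjoint unions. Moreover, $\Gamma-Z\in\cE_d$ implies $\Gamma\in\cE_{d+|Z|}$.

\begin{Lemma}\label{struct}
For every $k$ there is $d$ such that every graph with no $k$-comb minor belongs to $\cE_d$.
\end{Lemma}

\begin{proof}
We may assume that the graph $\Gamma$ is connected. In a rooted subtree of $\Gamma$, call a vertex \emph{branching} if it has at least two children. A path from the root to a leaf contains fewer than $k$ branching vertices. Otherwise their children off the path would give a $k$-comb minor.

Let $P$ be any path in $\Gamma$. Consider the edges that have an end on $P$ but are not edges of $P$, and let $F$ be a maximal matching among them. We claim that $|F|<\mu:=10\cdot2^k+2$.

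Suppose not. The graph $P\cup F$ is connected, has maximum degree 3, and has at least $10\cdot2^k$ vertices of degree 3. Its balls of radius 2 have at most 10 vertices. We can therefore choose $2^k$ vertices of degree 3 at pairwise distance at least 3. Their incident edges form disjoint stars, which extend to a spanning tree of $P\cup F$. Rooted at a leaf, this is a binary tree with at least $2^k$ branching vertices. Some path from the root then contains $k$ of them, a contradiction.

Let $Z$ be the set of ends of $F$, so that $|Z|<2\mu$. By maximality of $F$, the graph $\Gamma-Z$ is a disjoint union of paths and of a subgraph of $\Gamma-V(P)$. Hence
\begin{equation}\label{peel}
\Gamma-V(P)\in\cE_d\quad\Longrightarrow\quad\Gamma\in\cE_{d+2\mu}.
\end{equation}

Now take a depth-first search tree of $\Gamma$. Let $h<k$ be the largest number of branching vertices on a path from its root to a leaf, and let $P$ be such a path. If $h=0$, then $\Gamma-V(P)$ is empty. Otherwise its components are spanned by the subtrees hanging from $P$. These subtrees are depth-first search trees of the components, with at most $h-1$ branching vertices on each path from the root. Induction on $h$ and \eqref{peel} give $\Gamma\in\cE_{2\mu(h+1)}\subset\cE_{2\mu k}$.
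\end{proof}

\begin{Theorem}\label{comb}
For a minor-closed class $\cG$ of graphs, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] For every fixed $m$, $\rho_m(\cG,n)$ is bounded by a polynomial in $n$.
\item[\textup{(ii)}] For every fixed $m$, $\sigma_m(\cG,n)$ is bounded by a polynomial in $n$.
\item[\textup{(iii)}] $\sigma_3(\cG,n)\le n^{o(\log n)}$.
\item[\textup{(iv)}] Some comb does not belong to $\cG$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Lemma~\ref{count} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If $\cG$ contains all combs, it contains all disjoint unions of their subgraphs. The lower bound for $j=1$ in Theorem~\ref{hier} then applies to $\cG$. This proves (iii)$\Rightarrow$(iv).

For (iv)$\Rightarrow$(i), it suffices by Lemma~\ref{struct} to prove (i) for each $\cE_d$. The certificate of $J$ at an index $i$ depends only on $i$, on whether $i\in J$, and on the component of $J\cup\{i\}$ containing $i$. For a graph in $\cE_0$ this component is a path, so there are at most $2n^3$ certificates in total. Thus $\rho_m(\cE_0,n)\le(4n^3+1)^m$.

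For a graph in $\cE_{d+1}$, inequality \eqref{apex} shows that each component $X$ has at most $2\rho_{m+1}(\cE_d,n)$ supports. Each of them has $|X|$ certificates. The signs of all these certificates, over all components, determine the whole support. By Lemma~\ref{tools}(i),
\[
\rho_m(\cE_{d+1},n)\le\bigl(4n\rho_{m+1}(\cE_d,n)+1\bigr)^m .
\]
Induction on $d$ completes the proof.
\end{proof}

\section{Applications to Critical Regions and to Particular Cones}

Let $g$ in \eqref{ncp} be affine. A \emph{critical region} is a nonempty set of the form $\{p:I^-_{g(p)}=J\}$, and $S$ is affine on it. The largest possible number of critical regions is $\rho_m(G)$. Our constructions use two affine parameters; the third was needed only to bring all regions to one point. The transition for critical regions therefore occurs one dimension earlier.

\begin{Corollary}
Let $g$ be affine.
\begin{enumerate}
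\item[\textup{(i)}] For every fixed $m\ge2$, the largest number of critical regions is polynomial on each minor-closed class that omits a comb, and $n^{\Omega(\log n)}$ on every other minor-closed class. It is $n^{\Theta(\log n)}$ on outerplanar graphs, $n^{\Theta(\log^jn)}$ on $\cT_j$, $2^{\Theta(n)}$ on planar graphs, and $2^n$ on all graphs.
\item[\textup{(ii)}] For every $y\in\R^n$, not necessarily in $K$, the convex hull of $D^*S(\bar p)(y)$ is a polytope with at most $\rho_m(G)$ vertices.
\end{enumerate}
\end{Corollary}

\begin{proof}
The upper bounds in (i) follow from Theorems~\ref{hier} and~\ref{comb} and from $\rho_m\le2^n$. The lower bounds follow from Lemma~\ref{sym}, applied to the two-parameter networks in Proposition~\ref{expo} and Lemma~\ref{lower}.

By scalarization, the convex hull in (ii) is the Clarke subdifferential of the piecewise affine function $\la y,S(\cdot)\ra$ at $\bar p$. It is the convex hull of the gradients on the full-dimensional critical regions whose closures contain $\bar p$; see \cite[9.61]{RW}.
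\end{proof}

The hierarchy also gives a bound for every class that excludes a ladder.

\begin{Corollary}
For every $k$ there is $C$ with the following property. If $n\ge2$ and the graph of $K$ has no $2\times k$ grid as a minor, then $\sigma_m(K)\le\rho_m(G)\le 2^{Cm\log^Cn}$ for all $m$.
\end{Corollary}

\begin{proof}
By the main theorem of \cite{HJ}, such a graph has a proper coloring with $j=j(k)$ colors in which every 2-connected subgraph has a color that occurs exactly once. Deleting the vertex of that color from a 2-connected block leaves a graph with such a coloring by $j-1$ colors. By induction the graph belongs to $\cT_j$, and Theorem~\ref{hier} applies.
\end{proof}

\begin{Example}
The nonnegative monotone cone $\{x_1\ge\dots\ge x_n\ge0\}$, used in the examples of \cite{H}, has a path as its graph. The proof of Theorem~\ref{comb} gives $\sigma_m(K)\le(4n^3+1)^m$. More generally, the graph of a Weyl chamber is the underlying graph of its Dynkin diagram, which has no 4-comb minor. So all projections of fixed dimension of the dominant weight polytopes of \cite{BGH} have polynomially many vertices in the rank.

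In contrast, let $K$ be the first cone of Proposition~\ref{expo} and let $y=\sum_ib_i$. Every planar image of the cube \eqref{cube} has at most $2n$ vertices, but some three-dimensional image keeps all $2^n$.
\end{Example}

\section{Conclusions}

Isotonicity alone determines the largest size of the coderivative for two parameters, and gives no saving at all for three. On minor-closed classes of graphs, polynomial size is equivalent to the exclusion of a comb, and every rate $n^{\Theta(\log^jn)}$ occurs.

We have not determined where exponential growth begins. In particular, our results do not give the rate for graphs of treewidth two. It would also be interesting to know whether every minor-closed class has either exponential or at most quasi-polynomial growth.

\begin{thebibliography}{99}\small
\bibitem{ALM} M. Allman, V. Lo, S. T. McCormick, Complexity of source-sink monotone 2-parameter min cut, \emph{Oper. Res. Lett.} 50 (2022).
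\bibitem{AXK} B. Amos, L. Xu, J. Z. Kolter, Input convex neural networks, \emph{Proc. ICML}, 2017.
\bibitem{BD} J. Bulian, A. Dawar, Graph isomorphism parameterized by elimination distance to bounded degree, \emph{Algorithmica} 75 (2016).
\bibitem{BGH} G. Burrull, T. Gui, H. Hu, Strongly dominant weight polytopes are cubes, arXiv:2311.16022.
\bibitem{Ca} P. J. Carstensen, \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}, Ph.D. thesis, University of Michigan, 1983.
\bibitem{CPS} R. W. Cottle, J.-S. Pang, R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.
\bibitem{Di} R. Diestel, \emph{Graph Theory}, 5th ed., Springer, 2017.
\bibitem{Gu} D. Gusfield, \emph{Sensitivity Analysis for Combinatorial Optimization}, Ph.D. thesis, University of California, Berkeley, 1980.
\bibitem{H} L. V. Hien, Variational analysis of metric projections onto isotone projection cones via coderivatives, arXiv:2606.08386.
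\bibitem{HQ} L. V. Hien, N. V. Quan, On the coderivative of the projection operator onto the positive cone in Hilbert spaces, arXiv:2407.08007.
\bibitem{vdH} H. van der Holst, A short proof of the planarity characterization of Colin de Verdi\`ere, \emph{J. Combin. Theory Ser. B} 65 (1995).
\bibitem{HY} P. Hrube\v s, A. Yehudayoff, Shadows of Newton polytopes, ECCC Report TR20-189, 2020.
\bibitem{HJ} T. Huynh, G. Joret, P. Micek, M. T. Seweryn, P. Wollan, Excluding a ladder, \emph{Combinatorica} 42 (2022).
\bibitem{IN} G. Isac, A. B. N\'emeth, Isotone projection cones in Euclidean spaces, \emph{Ann. Sci. Math. Qu\'ebec} 16 (1992), 35--52.
\bibitem{LLY} X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862.
\bibitem{MY} J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, \emph{Proc. ICML}, 2012.
\bibitem{Ma} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.
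\bibitem{Me} N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, \emph{J. ACM} 30 (1983).
\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, \emph{Proc. NIPS}, 2014.
\bibitem{Mu} K. Mulmuley, Lower bounds in a parallel model without bit operations, \emph{SIAM J. Comput.} 28 (1999).
\bibitem{Ne} S. Z. N\'emeth, A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces, arXiv:1212.5438.
\bibitem{RS} N. Robertson, P. D. Seymour, Graph minors. II. Algorithmic aspects of tree-width, \emph{J. Algorithms} 7 (1986).
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\end{thebibliography}

\end{document}
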